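# The Exact Degree of Ineradicability of Spurious Predictions in Qualitative Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yılmaz and Say showed that several small fragments of the QSIM vocabulary admit no sound and complete simulator. An oracle for the halting problem would, however, settle the consistency of every input that their proofs construct. We determine how far such lower bounds can be raised. Under the conventions of those proofs, the consistency of an initial state with a model is a $\Sigma^1_1$-complete problem, so even an oracle for all of first-order arithmetic does not suffice. This holds in a single operating region with only derivative and multiplication constraints, where a behavior of three states is enough to witness consistency. It also holds in a single region with addition, derivative and monotonic function constraints, and with addition and constancy alone if region transitions are allowed. The proofs characterize what a model can say about its positive landmarks: the definable sets of values are exactly the effectively analytic sets. In particular, a positive real number can be represented by a landmark if and only if it is hyperarithmetical.

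## 1. Introduction

No algorithm using the QSIM representation (Kuipers, 1994) predicts all and only the genuine behaviors of its input. Say and Akın (2003) proved this, and Yılmaz and Say (2006) extended it to much smaller vocabularies. Their reductions start from the halting problem or from Hilbert's Tenth Problem, and so reach only the first level of the arithmetical hierarchy. They leave open, for instance, whether a simulator that may withdraw its predictions could converge to the correct output.

We show that it could not. Consistency is $\Sigma^1_1$-complete for three small vocabularies, one of which is a proper subset of the single-region vocabulary of Yılmaz and Say. We also show that the full vocabulary is no harder, so the bound cannot be raised further. The same construction identifies the numbers that landmarks can represent, a question studied by Say (1997). The conventions under which these statements hold are given in Section 2. Theorem 6 shows that the hardness of checking a single simulation step depends neither on how behaviors end nor on how many derivatives the variables are required to have.

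Problems of this degree usually concern infinite runs. Our single-region models stop in finite time, and QSIM allows only finitely many qualitative changes in that time. The main task is therefore to force an infinite computation to take place during a time interval in which, qualitatively, nothing happens.

## 2. Background

Subsection 2.1 fixes the meaning of a model, Subsection 2.2 reviews earlier work, and Subsection 2.3 states what is required of a simulator.

### 2.1 Qualitative Simulation

We use the representation described by Yılmaz and Say (2006). Each variable has a *quantity space*, a finite ordered list of symbolic *landmarks* that includes 0. Either end may be declared *unreachable*, and infinite ends always are. The *qualitative value* of a variable consists of its magnitude (a landmark, or the interval between adjacent landmarks) and its direction (*inc*, *std* or *dec*, the sign of its derivative). A *state* gives the qualitative values of all variables.

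The constraint types are *add*, *mult*, *minus*, *constant*, *derivative*, $M^+$ and $M^-$. We write $d/dt(X,Y)$ for $X'=Y$. An $M^+$ or $M^-$ constraint says that $Y=f(X)$, where $f$ is an unspecified $C^1$ function on an open interval, with positive or negative derivative respectively. Each such constraint has its own $f$. Constraints may carry *correspondences*, which are equations between landmarks.

A model may have several *operating regions*, each with its own constraints. Transitions are triggered by conditions on the state at a time-point, and specify which values are inherited or asserted. The remaining values are restricted only by the new region. An *input* is a model together with an initial state, which we place at time 0.

A *solution* of an input consists of real values for the landmarks, functions for the monotonic constraints, and trajectories that are $C^1$ during each visit to a region. It obeys the model, starts in the initial state, and passes through finitely many states in every bounded time interval. It must also be of one of two kinds:

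1. It ends at a finite time, with some variable at a reachable bound of its quantity space and heading outward.
2. It is defined for all $t\ge0$. If it has only finitely many states, it converges to a reachable state, with all directions *std*, that triggers no transition.

A trajectory that runs into an unreachable value or a contradiction is thus not a solution. This makes explicit the usage in the proofs of Theorems 2, 3 and 8 of Yılmaz and Say. As in their paper, a model need not determine its trajectories uniquely.

The sequence of states of a solution is its *behavior*. A finite sequence of states is *genuine* if it is an initial segment of the behavior of some solution, and *spurious* otherwise. An input is *consistent* if it has a solution.

Given designated positive landmarks $\ell_1,\dots,\ell_k$, an input *defines* the set of tuples in $(0,\infty)^k$ that these landmarks take in its solutions. It *represents* the number $r$ if it defines $\{r\}$.

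### 2.2 Related Work on Incompleteness and Representable Numbers

Yılmaz and Say (2006) proved that consistency is undecidable for *add* and *constant* with region transitions, and for *add*, *constant*, *derivative* and *mult* in one region. The consistent inputs of their first construction form a co-recursively enumerable set, and those of the second a recursively enumerable set. Taşdemir and Say (2007) gave a Gödel-style argument that no single sound simulator with certain natural properties removes all provably spurious predictions. Say (1997) showed that landmarks can represent $\pi$, $e$, and numbers obtained from the rationals by radicals. Say (2003) drew consequences of such encodings for filtering.

Outside qualitative reasoning, Jaśkowski (1954) and Adler (1969) proved that the solvability of systems of algebraic differential equations is undecidable; see also Denef and Lipshitz (1989). Hardness for $\Sigma^1_1$ is familiar for infinite runs of nondeterministic programs and timed systems (Apt & Plotkin, 1986; Alur & Henzinger, 1994), and our Theorem 8 adapts that argument. Asarin and Maler (1998) and Bournez (1999) obtained high degrees of unsolvability in finite time. They use discontinuous dynamics with infinitely many switches, which the definition above forbids.

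Several of our ingredients are borrowed:

- The countdown in Lemma 3 is like one used by Pogudin, Scanlon and Wibmer (2019) for real difference equations.
- The alternation of two registers in Lemma 4 follows Branicky (1995).
- Compressing infinite time into a bounded interval appears in Moore (1996), and joining solutions at points where all derivatives vanish appears in Rubel (1981).
- Say and Akın (2003) already dispensed with *add*.
- From Yılmaz and Say we take the use of a product with a vanishing factor, measurement in an unspecified unit, and the clock in Theorem 8.

### 2.3 Desiderata for a Sound and Complete Simulator with an Oracle

Following Yılmaz and Say, we require a sound and complete simulator to report in finite time if its input is inconsistent. Otherwise it must print the tree of genuine sequences, parents before children, and must halt if that tree is finite. In particular, it decides consistency. We impose no further condition on infinite branches of the tree. We allow the simulator to consult an oracle, and ask which oracles suffice.

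## 3. Matching Bounds for Qualitative Simulators

Subsection 3.1 proves the upper bound. Subsections 3.2 and 3.3 show that three small vocabularies attain it, and Subsection 3.4 draws the consequences.

### 3.1 An Upper Bound for All Models

#### 3.1.1 Effectively Analytic Sets

A set $A\subseteq\mathbb R^k$ is *effectively analytic*, or $\Sigma^1_1$, if there is a computable list of pairs $(O_i,\sigma_i)$ with the following property. Each $O_i$ is a possibly empty open rational box, each $\sigma_i$ is a finite sequence of natural numbers, and

$$x\in A\iff \exists\,\bar\sigma\in\mathbb N^{\mathbb N}\ \ \forall i\ \ \neg\,(x\in O_i\text{ and }\sigma_i\text{ is a prefix of }\bar\sigma).$$

A program for the list is an *index* of $A$. We allow $k=0$, in which case $\mathbb R^0$ is a point and an index describes a *$\Sigma^1_1$ statement*, namely that $A$ is nonempty.

We use the following standard facts (Rogers, 1967; Moschovakis, 2009).

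- The class $\Sigma^1_1$ contains the arithmetical relations. It is effectively closed under conjunction, disjunction, quantifiers over $\mathbb N$, and existential quantifiers over $\mathbb R$ and $\mathbb N^{\mathbb N}$.
- The indices of true $\Sigma^1_1$ statements form a $\Sigma^1_1$-complete set under many-one reductions. This set is Turing equivalent to Kleene's $\mathcal O$, and its complement is not $\Sigma^1_1$.
- A subset of $\mathbb N$ is *hyperarithmetical* exactly when it and its complement are $\Sigma^1_1$. These sets include the set of true sentences of first-order arithmetic, and are closed under arithmetical definitions. A real is hyperarithmetical if its cut in the rationals is.
- Some $\Sigma^1_1$ subset of $(0,\infty)$ is not a Borel set.

It is convenient to describe $A\subseteq(0,\infty)^k$ by a graph. Consider a pair $(\sigma,d)$, where $\sigma$ is a finite sequence of length $m\ge1$ and $d\in\mathbb N^k$. Its *box* is

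$$B=\{x: |mx_j-d_j|\le1\text{ for all }j\}.$$

The pair is a *node* unless, for some $i\le m$, the sequence $\sigma_i$ is a prefix of $\sigma$ and $B\subseteq O_i$. An *edge* leads from one node to another if the second sequence extends the first by one entry. This graph is decidable, and for $x\in(0,\infty)^k$,

$$x\in A\iff\text{some infinite path, starting anywhere, has }x\text{ in all its boxes.}\tag{1}$$

Indeed, the prefixes of a witness $\bar\sigma$, with $d_j=\lfloor mx_j\rfloor$, form such a path. Conversely, the sequences along such a path converge to some $\bar\sigma$. If $x\in O_i$ and $\sigma_i$ were a prefix of $\bar\sigma$, the shrinking boxes would eventually lie in $O_i$, contrary to the definition of a node.

#### 3.1.2 Every Input Defines an Effectively Analytic Set

**Theorem 1:** The set defined by any input is $\Sigma^1_1$. So are the set of consistent inputs, and the set of pairs consisting of an input and a sequence that is genuine for it.

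**Proof:** A solution can be coded by one element of $\mathbb N^{\mathbb N}$. The code lists the landmark values, the time-points, and the states and regions. It also gives rapidly converging sequences of rational polynomials for each trajectory and its derivative on a countable family of compact intervals covering each visit to a region. The monotonic functions are coded in the same way.

Every requirement on a solution is arithmetical in the code. Equations between continuous functions are checked by approximation, and derivatives by integration. A continuous function is positive on an open interval exactly when it has a positive rational lower bound on each compact rational subinterval. The conditions on transitions and limits, and the finiteness of the number of states in bounded time, also need only number quantifiers. The same is true of having prescribed landmark values or a prescribed initial segment. Quantifying existentially over the code proves all three claims. □

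### 3.2 Simulation within a Single Operating Region

#### 3.2.1 Three States Suffice

**Theorem 2:** From an index of a $\Sigma^1_1$ set $A\subseteq(0,\infty)^k$, one can compute a single-region input using only *derivative* and *mult*, and a sequence $\mathcal B$ of three states, with the following properties. The only finite landmarks are $0,\ell_1,\dots,\ell_k$, and there are no correspondences.

(a) If $x\in A$, some solution with $(\ell_1,\dots,\ell_k)=x$ has behavior $\mathcal B$.

(b) If $x\notin A$, there is no solution with $(\ell_1,\dots,\ell_k)=x$.

We prepare for the proof with three lemmata. They express membership in $A$ by a recurrence, then by a differential equation on a ray, and finally by equations on a bounded interval. All constructions are effective, all polynomials have integer coefficients unless stated otherwise, and $x$ ranges over $(0,\infty)^k$.

**Lemma 3:** There is a polynomial $Q(x,v,w)$ such that $x\in A$ if and only if there are real vectors $v_0,v_1,\dots$ with $Q(x,v_j,v_{j+1})=0$ for all $j$.

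**Proof:** Every decidable relation on $\mathbb N$ is, effectively, a projection of the set of natural zeros of a polynomial (Matiyasevich, 1993). Hence there is a polynomial $P(n)$, with $n=(a,b,m,d,r)$, that vanishes for some tuple $r$ of natural numbers exactly when the following holds: $a$ and $b$ code nodes, there is an edge from $a$ to $b$, and $m,d$ describe the box of $a$.

Let $v=(n,e,z)$ be a real vector in which $e$ has the same length as $n$, and $z=(z_0,\dots,z_k)$. Allow a step from $v$ to $\tilde v=(\tilde n,\tilde e,\tilde z)$ in the following cases.

- *Wait* (one case for each coordinate $j$ of $e$): $\tilde n=n$, the vector $\tilde e$ is $e$ with 1 subtracted from coordinate $j$, and $\tilde e_j=\tilde z_0^{\,2}$.
- *Advance*: $e=0$, $\tilde e=\tilde n$, $\tilde a=b$, $P(\tilde n)=0$, and $(\tilde m x_i-\tilde d_i)^2+\tilde z_i^{\,2}=1$ for $1\le i\le k$.

Each case says that a sum of squares vanishes. Let $Q$ be the product of these sums.

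A decremented coordinate must remain nonnegative, so an infinite sequence of steps advances infinitely often. After an advance we have $e=n$, and just before the next one we have $e=0$. All entries of $n$ are therefore natural numbers. The successive advances thus describe a path as in (1). Conversely, such a path gives an infinite sequence of steps, by counting $e$ down to zero after each advance. □

**Lemma 4:** There is a polynomial $F$ with the following properties, where $y$ is a vector function of $\tau$ and a dot denotes $d/d\tau$. If $x\in A$, the equation $F(x,y,\dot y)=0$ has a $C^\infty$ solution on $[0,\infty)$. If it has a $C^1$ solution on any ray $[\tau_0,\infty)$, then $x\in A$.

**Proof:** Put $y=(c,s,v,w,g_1,\dots,g_4)$. Let $F$ be the sum of squares that expresses the equations

$$\dot c=-s,\qquad \dot s=c,\qquad c^2+s^2=1,$$

$$\begin{aligned}|\dot w|^2\,(s+g_1^2)&=0,& Q(x,v,w)\,(2c-1+g_3^2)&=0,\\ |\dot v|^2\,(-s+g_2^2)&=0,& |v-w|^2\,(-2c-1+g_4^2)&=0.\end{aligned}\tag{2}$$

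Given a solution on a ray, translate $\tau$ so that $c=\cos\tau$ and $s=\sin\tau$. For large $j$, the vector $w$ is constant on $[2\pi j,2\pi j+\pi]$ and equals $v$ at the right endpoint. The vector $v$ is then constant on $[2\pi j+\pi,2\pi j+2\pi]$. Thus $w(2\pi j)=v(2\pi j+2\pi)$. Since $Q$ vanishes at $2\pi j$, the vectors $v(2\pi j)$ satisfy the recurrence of Lemma 3, and $x\in A$.

Conversely, take $v_0,v_1,\dots$ from Lemma 3. Put $c=\cos\tau$ and $s=\sin\tau$, and start with $v=v_0$ and $w=v_1$. During $[2\pi j,2\pi j+2\pi]$, move $v$ smoothly to $v_{j+1}$ while $s>0$ and $|c|<1/4$. Then move $w$ smoothly to $v_{j+2}$ while $s<0$ and $|c|<1/4$. Keep them constant otherwise.

Each second factor in (2) has the form $\varphi+g^2$, and $\varphi\le-1/2$ wherever the first factor is nonzero. Take $g=\chi(\varphi)$, where $\chi$ is smooth on $\mathbb R$ and $\chi(r)=\sqrt{-r}$ for $r\le-1/2$. □

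A *circuit* is a finite set of unknown functions of $t$, called *signals*, together with finitely many *gates* of the forms

$$p+q=r,\qquad p^2=q,\qquad x_i\,p=q,\qquad p'=q.$$

Setting all signals to zero satisfies every circuit. The next lemma gives a circuit in which a designated signal can become positive, starting from zero, exactly when $x\in A$.

**Lemma 5:** There is a circuit with a signal $\varepsilon$ such that:

(a) If $C^1$ signals satisfy the gates on $[0,t_1]$ and $\varepsilon(0)=0<\varepsilon(t_1)$, then $x\in A$.

(b) If $x\in A$, there are $C^1$ signals that satisfy the gates on $(-\infty,1]$, vanish for $t\le0$, and have $\varepsilon'>0$ on $(0,1]$.

**Proof:** The basic signals are $\varepsilon,\rho,\alpha,\beta$, a vector $\eta$ of the same length as $y$, the first derivatives of all these, and one further signal $\gamma$. We impose

$$\rho'\varepsilon-\rho\varepsilon'=\varepsilon^2,\tag{3}$$

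$$\alpha^2+\beta^2=\varepsilon^{10},\qquad \alpha\beta'-\beta\alpha'=\varepsilon^8,\qquad \varepsilon^4\gamma=\rho\alpha,\tag{4}$$

$$\varepsilon^{\,3\deg F+1}\,F\!\left(x,\ \frac{\eta}{\varepsilon},\ \frac{\rho\,(\eta\varepsilon'-\eta'\varepsilon)}{\varepsilon^3}\right)=0.\tag{5}$$

In (5) the denominators are cancelled, leaving a polynomial divisible by $\varepsilon$. Equation (5) runs the system of Lemma 4 at scale $\varepsilon$. Equations (3) and (4) ensure that it runs along an entire ray.

Every monomial in (3)–(5) contains a signal, so these equations can be broken into gates. Differences and integer multiples use sum gates, products use $2pq=(p+q)^2-p^2-q^2$, and $r=0$ is written $r+r=r$. Each auxiliary signal is a polynomial in $x$ and the basic signals, and vanishes when the basic signals do.

(a) Let $t_*$ be the last zero of $\varepsilon$ in $[0,t_1]$, and work on $(t_*,t_1]$. By (3), the function $\mu=\rho/\varepsilon$ equals $t-t_*+\mu_0$ for a constant $\mu_0$. By (4), there is a $C^1$ angle $\theta$ with

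$$(\alpha,\beta)=\varepsilon^5(\cos\theta,\sin\theta),\qquad \theta'=\varepsilon^{-2},\qquad \gamma=\mu\varepsilon^2\cos\theta.\tag{6}$$

Hence

$$\gamma'=(\mu\varepsilon^2)'\cos\theta-\mu\sin\theta.\tag{7}$$

Let $t$ decrease to $t_*$. Since $\varepsilon$ is $C^1$, we have $\varepsilon=O(t-t_*)$, and so $\theta\to-\infty$. The first term of (7) tends to zero. Both $\mu_0$ and $-\mu_0$ are therefore limit points of $\gamma'$. As $\gamma'$ is continuous at $t_*$, it follows that $\mu_0=0$.

Thus $\rho=(t-t_*)\varepsilon$. Define $y(\tau)$ to be the value of $\eta/\varepsilon$ at $t=t_*+e^{-\tau}$. This is a $C^1$ function on a ray, and

$$\dot y=-(t-t_*)\,(\eta/\varepsilon)'=\rho\,(\eta\varepsilon'-\eta'\varepsilon)/\varepsilon^3.$$

By (5) and Lemma 4, $x\in A$.

(b) Take the smooth solution $y$ of Lemma 4, and put $Y(t)=y(-\log t)$ on $(0,1]$. For $j\ge1$, choose a smooth function $\psi_j$ that vanishes for $t\le2^{-j}$ and has positive derivative for $t>2^{-j}$. The product $\psi_jY$, extended by zero, is smooth on $(-\infty,1]$. Choose $\kappa_j>0$ so small that $\kappa_j\psi_j$ and $\kappa_j\psi_jY$ have $C^j$ norm at most $2^{-j}$ there. Then

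$$\varepsilon=\sum_j\kappa_j\psi_j,\qquad \eta=\sum_j\kappa_j\psi_jY,\qquad \rho=t\varepsilon$$

are $C^\infty$ and vanish for $t\le0$. For $t>0$ we have $\varepsilon'>0$ and $\eta=\varepsilon Y$. Equations (3) and (5) hold.

For $t>0$, define $\theta,\alpha,\beta,\gamma$ by (6) with $\mu=t$, and extend $\alpha,\beta,\gamma$ by zero. Then (4) holds. Each differentiation of $\alpha$ or $\beta$ loses at most two powers of $\varepsilon$, so their first and second derivatives are $O(\varepsilon)$ as $t$ decreases to 0. Hence $\alpha$ and $\beta$ are $C^2$. By (7), $\gamma'$ tends to zero as well, so $\gamma$ is $C^1$. All basic signals, and therefore all signals, are $C^1$ and vanish for $t\le0$. □

**Proof of Theorem 2:** We first allow *add* and *constant*. The signals of Lemma 5 may oscillate infinitely often, so they cannot themselves be QSIM variables. We represent each signal $p$ by a variable $\hat p=E+p$, where $E=e^t$.

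Table 1 gives the model. An equation between compound expressions stands for one constraint per operation. Each operation has a fresh result variable, except that the outermost additions on the two sides share theirs. Variables with no listed initial value start at $\langle(0,\infty),inc\rangle$.

| CONSTRAINTS | INITIAL VALUES | MEANING |
|---|---|---|
| $ONE\times ONE=ONE$ | $ONE=\langle(0,\infty),std\rangle$ | $ONE=1$ |
| $X_i$ is constant | $X_i=\langle\ell_i,std\rangle$ | $X_i=x_i$ |
| $d/dt(U,ONE)$ | $U=\langle0,inc\rangle$ | $U=t$ |
| $d/dt(E,E)$, $\;E_0+ONE=E$ | $E_0=\langle0,inc\rangle$ | $E=e^t$ |
| $\hat p_0+ONE=\hat p$, for each signal $p$ | $\hat p_0=\langle0,inc\rangle$ | $p(0)=0$ |
| $\hat p+\hat q=\hat r+E$ | | gate $p+q=r$ |
| $\hat p\times\hat p+E\times E+E=\hat q+\hat p\times E+\hat p\times E$ | | gate $p^2=q$ |
| $X_i\times\hat p+E=\hat q+X_i\times E$ | | gate $x_ip=q$ |
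| $d/dt(\hat p,\hat q)$ | | gate $p'=q$ |
| $R+U=ONE$ | $R=\langle(0,\infty),dec\rangle$ | $R=1-t$ |
| $V+(U+\hat\varepsilon)=ONE+E$ | $V=\langle(0,\infty),dec\rangle$ | $V=1-t-\varepsilon$ |

Table 1: Model That Hides a Circuit in Monotonic Variables

The quantity space of $R$ is $(0,\infty)$, with 0 unreachable. That of $V$ is $[0,\infty)$, with 0 reachable. All other quantity spaces are unbounded on both sides.

The sequence $\mathcal B$ begins with the initial state. Its second state is an interval state in which all directions are unchanged and the variables that started at zero are positive. Its third state differs from the second only in that $V=\langle0,dec\rangle$.

Consider any solution. Since $R$ stays positive, the solution ends at a time $t_1<1$. The only reachable bound belongs to $V$, so $\varepsilon(t_1)=1-t_1>0$. The functions $\hat p-E$ satisfy the gates and start at zero. Lemma 5(a) gives $x\in A$, which proves (b).

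Now let $x\in A$, and take the signals of Lemma 5(b). Choose $\delta\in(0,1)$ so that all their derivatives have absolute value less than 1 on $(-\infty,\delta]$. Replace each $p(t)$ by $p(t-1+\delta)$. On $[0,1]$, every $\hat p$ is then positive with positive derivative, and so is every result variable. The variable $V$ has derivative at most $-1$, starts at 1, and is negative at $t=1$. It therefore reaches zero at some $t_1<1$. The restriction to $[0,t_1]$ is a solution with behavior $\mathcal B$, which proves (a).

It remains to remove *constant* and *add*. For the first, use $d/dt(ONE,Z)$ and $d/dt(X_i,Z)$, with $Z$ at $\langle0,std\rangle$. For each variable $X$ that occurs in an addition, introduce variables $G_X$ and $H_X$ with

$$d/dt(G_X,H_X),\qquad X\times G_X=H_X,\qquad G_X(0)>0.$$

Then $G_X=G_X(0)\exp\int_0^tX$. Replace each constraint $X+Y=S$ by $G_X\times G_Y=G_S$. Taking logarithmic derivatives recovers the addition. Conversely, every solution of the old model extends to the new one by taking all $G_X(0)=1$.

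The qualitative values of $G_X$ and $H_X$ are determined by the signs of $X$ and $X'+X^2$. In the solution constructed above, $X'+X^2$ is positive throughout unless $X$ is $R$ or $V$. For these two it is zero at $t=0$ and negative on $(0,t_1]$. The extended behavior therefore still has three states, is computable, and does not depend on $x$. □

Part (b) uses the convention about how solutions end, and the signal $\gamma$ is only required to be $C^1$. Neither is needed to show that individual predictions are hard to check.

**Theorem 6:** From a $\Sigma^1_1$ statement one can compute a single-region model using *add*, *mult* and *derivative*, and a sequence $\mathcal B$ of three states, such that:

(a) If the statement is true, $\mathcal B$ is the behavior of a $C^\infty$ solution.

(b) If it is false, no $C^1$ functions satisfying the constraints on any interval $[0,t_1]$, $t_1>0$, exhibit even the first two states of $\mathcal B$.

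**Proof:** Take $k=0$, and use only the gates for (5) and the derivatives occurring in it. Build the model of Table 1 without $R$ and $V$, and give $U$ the quantity space $[0,\ell]$ for a new reachable landmark $\ell$. Add the equations

$$\hat\rho+U\times E=E+U\times\hat\varepsilon,\qquad J+E=\hat\varepsilon.$$

They say that $\rho=t\varepsilon$ and $J=\varepsilon$. The two new products start at $\langle0,inc\rangle$, and $J$ starts at $\langle0,std\rangle$. In the second state of $\mathcal B$, all variables other than $ONE$ are positive and increasing. In the third, $U$ reaches $\ell$.

If the statement is true, use the $C^\infty$ functions $\varepsilon,\eta,\rho$ of Lemma 5(b), without a shift, and take $\ell$ small. Conversely, the second state says that $\varepsilon>0$ immediately after time 0. Since $\rho=t\varepsilon$, the last paragraph of the proof of Lemma 5(a) applies with $t_*=0$, and the statement is true. □

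#### 3.2.2 Monotonic Functions in Place of Multiplication

Qualitative models commonly use unknown monotonic functions rather than exact products. These are just as powerful.

Without *mult*, multiplying all variables and landmarks by $\lambda>0$ preserves solutions, with each monotonic function $f(r)$ replaced by $\lambda f(r/\lambda)$. Values can then be specified only relative to a unit. We write

$$A^*=\{(u,ux):u>0,\ x\in A\}.$$

**Theorem 7:** From an index of a $\Sigma^1_1$ set $A\subseteq(0,\infty)^k$, one can compute a single-region input that uses only *add*, *derivative* and $M^+$, defines $A^*$, and has only finite behaviors. The same holds with $M^-$ in place of $M^+$.

**Proof:** The model keeps all signals at zero for an initial period. During that period its monotonic functions are forced to be squaring and scaling maps. The circuit then reuses these functions.

*The model.* Constancy of $X$ is expressed by $Z+Z=Z$ and $d/dt(X,Z)$. Let $ONE,X_1,\dots,X_k$ be constant at the designated landmarks. By scaling, it suffices to consider solutions with $ONE=1$, and we write $x_i$ for $X_i$.

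Repeated integration from the initial value zero produces $t^j/j!$ and $x_it^j/j!$. Rational linear combinations are expressible by *add*. We therefore have variables equal to

$$R=5-t,\quad K=\frac{1+t}5,\quad W=(t-2)^2,\quad D=1+t+t(t-5)^2,\quad D^2,\quad x_iD.$$

Take the circuit of Lemma 5. For each gate $p^2=q$, introduce signals $p_+$ and $p_-$, and sum gates expressing $p_++p_-=q+q$. Next, for each signal $p$, introduce an auxiliary function $p^*$ with $(p^*)'=p$. Represent $E$, the signals, the auxiliary functions, and the sum and derivative gates as in Table 1.

For a displayed polynomial $h$, define variables $[h+p]$ and $[h-p]$, when needed, by

$$[h+p]+E=h+\hat p,\qquad [h-p]+\hat p=h+E.$$

Table 2 completes the model. Each occurrence of $M^+$ denotes a separate function. Quantity spaces not listed there are unbounded on both sides.

| APPLIES TO | REQUIREMENTS |
|---|---|
| The end of the simulation | $R$ has quantity space $(0,\infty)$, and $V=[R-\varepsilon]$ has quantity space $[0,\infty)$ |
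| Every signal $p$ | $[K+p]$ and $[K-p]$ have quantity space $(0,\infty)$ |
| Every signal $p$ | $[W+p]=M^+(W)$ and $[W+p^*]=M^+(W)$ |
| Every gate $p^2=q$ | $[D^2+p_+]=M^+([D+p])$ and $[D^2+p_-]=M^+([D-p])$ |
| Every gate $x_ip=q$ | $[x_iD+q]=M^+([D+p])$ |

Table 2: Model Fragment That Calibrates and Reuses Monotonic Functions

The initial state is the one obtained when all signals and auxiliary functions vanish near time 0. It does not depend on $x$. Indeed, the only variables that then mix a multiple of $x_i$ with another term equal $x_iD+E$, and $D(0)$ and $D'(0)$ are positive.

*Every solution has $x\in A$.* A solution must end at some $t_1<5$ with $\varepsilon(t_1)=5-t_1$. The second row of Table 2 gives $|p|<K$ for every signal. In particular $5-t_1<(1+t_1)/5$, so $t_1>4$.

Since $W(2+r)=W(2-r)$, the third row gives

$$p(2+r)=p(2-r),\qquad p^*(2+r)=p^*(2-r)\qquad(|r|\le2).$$

Differentiating the second identity yields $p(2+r)=-p(2-r)$. Hence every signal vanishes on $[0,4]$.

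As $D(0)=1$ and $D(1)=18$, the functions in the fourth row must equal $r\mapsto r^2$ on $[1,18]$. Those in the fifth row must equal $r\mapsto x_ir$ there. For $4\le t\le t_1$, we have $5\le D\le11$ and $|p|<6/5$, so $D\pm p$ lies in $[1,18]$. The fourth row therefore gives

$$p_\pm=\pm2Dp+p^2,\tag{8}$$

whence $q=p^2$. The fifth row gives $q=x_ip$. All gates hold on $[0,t_1]$, and Lemma 5(a) shows that $x\in A$.

*Every $x\in A$ has a solution.* Use the signals $p(t-5+\delta)$ from Lemma 5(b), with $0<\delta<1$. Define $p_\pm$ by (8), and put $p^*=\int_0^tp$. All these functions vanish on $[0,5-\delta]$, and their $C^1$ norms on $[0,5]$ tend to zero with $\delta$.

For small $\delta$, the variables $[K\pm p]$ and $[D\pm p]$ are positive. The variable $V$ has negative derivative and reaches zero at some $t_1<5$. The fourth and fifth rows of Table 2 hold with $r\mapsto r^2$ and $r\mapsto x_ir$ on $(0,\infty)$. For the third row, take

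$$f(r)=\begin{cases}r,&r\le4,\\ r+p(2+\sqrt r),&4<r<9,\end{cases}$$

and similarly for $p^*$. These functions are $C^1$, and have positive derivative when $\delta$ is small.

We must still check that there are finitely many qualitative changes. Each variable is a real analytic function $h$, independent of $\delta$, plus a linear combination of signals and auxiliary functions. Where such a combination is present and the variable is not $V$, the function $h$ is $E$, $E-1$, $2E$, or one of $K,W,D,D^2,x_iD$, possibly with $E$ added. In every case $h(5)>0$ and $h'(5)>0$. For small $\delta$, such a variable is positive and increasing on $[5-\delta,5]$, and it is analytic before that. The other variables are $V$, which decreases throughout, and analytic functions. We thus have a solution on $[0,t_1]$.

Finally, *add* expresses negation, and $Y=M^+(X)$ is equivalent to $-Y=M^-(X)$. □

### 3.3 Addition and Constancy with Region Transitions

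When transitions are available, the infinite computation need not be hidden, and the proof is short.

**Theorem 8:** From an index of a $\Sigma^1_1$ set $A\subseteq(0,\infty)^k$, one can compute an input that defines $A^*$ using only *add*, *constant* and region transitions, at which values may jump.

**Proof:** Consider programs with real registers and positive read-only inputs $u,X_1,\dots,X_k$. An instruction may assign to a register the sum or difference of other registers, assign it an arbitrary real, branch on a sign, or fail. Working registers start at zero.

Represent each instruction by a region in which every variable except a clock $U$ is constant. On entry, all registers are inherited except the one being assigned. That register is determined by one *add* constraint, or is left free in an arbitrary assignment. The clock has quantity space $[0,\ell]$ and is reset to $\langle0,inc\rangle$ on entry. Reaching $\langle\ell,inc\rangle$ triggers the next instruction, selected by a sign in the case of a branch.

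Failure is a region containing the contradictory constraint $u+u=u$. Any state in which $U$ has direction *std* also triggers a transition to this region. Every solution thus gives an infinite run. Conversely, every infinite run gives a solution in which each instruction lasts one time unit.

Such a program can choose an arbitrary natural multiple of $u$. It chooses a real, subtracts $u$ from a copy while the copy is positive, and fails unless the result is zero. This loop always terminates. Using multiples of $u$ as counters, the program can evaluate any decidable predicate. By repeated addition it can also test whether $|mX_j-d_ju|\le u$.

Let the program choose nodes of the graph in (1) one after another. It fails unless each box contains $(X_1/u,\dots,X_k/u)$ and each node after the first is a successor of the previous one. Every round terminates, so an infinite run exists exactly when $(u,X_1,\dots,X_k)\in A^*$. □

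### 3.4 Consequences for Simulators and Landmarks

**Theorem 9:** Consider the full QSIM vocabulary, or any one of the following:

- *derivative* and *mult*, in a single region;
- *add*, *derivative* and either $M^+$ or $M^-$, in a single region;
- *add* and *constant*, with region transitions.

For each of these vocabularies:

(a) Consistency is $\Sigma^1_1$-complete under many-one reductions.

(b) A sound and complete simulator with oracle $S$, in the sense of Subsection 2.3, exists if and only if $S$ computes Kleene's $\mathcal O$.

(c) Every hyperarithmetical set of inconsistent inputs omits infinitely many inconsistent inputs.

**Proof:** Part (a) follows from Theorem 1 and the case $k=0$ of Theorems 2, 7 and 8.

A sound and complete simulator decides consistency, so its oracle computes $\mathcal O$. Conversely, $\mathcal O$ decides which sequences are genuine, by Theorem 1. Each input has finitely many possible states. A simulator with this oracle can therefore print the tree level by level, and stop when a level is empty. This proves (b).

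If (c) failed, the inconsistent inputs would form a hyperarithmetical set, contradicting (a). □

Part (c) rules out the simulator considered in the introduction. The inputs whose initial state a program eventually withdraws for good form an arithmetical set. If the program never does this to a consistent input, it must fail to do it for infinitely many inconsistent ones.

Part (c) also limits the elimination of spurious predictions by proof. Take any recursively axiomatized theory, and add to it all true sentences of first-order arithmetic. Its theorems form a hyperarithmetical set. If the inconsistency claims that it proves are true, then there are infinitely many inconsistent inputs whose inconsistency it does not prove.

**Theorem 10:** A subset of $(0,\infty)^k$ is defined by some input if and only if it is $\Sigma^1_1$. A positive real is represented by some input if and only if it is hyperarithmetical. In both statements, a single region with *derivative* and *mult* suffices.

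**Proof:** The first statement combines Theorems 1 and 2. It remains to recall why $\{r\}$ is $\Sigma^1_1$ exactly when $r$ is hyperarithmetical.

Let $q$ range over the rationals. If $\{r\}$ is $\Sigma^1_1$, then so are the predicates $q<r$ and $q\ge r$, by quantifying over the unique member of the set. Conversely, if $r$ is hyperarithmetical, the condition

$$\forall q\ \big[(q<x\Rightarrow q<r)\text{ and }(q\ge x\Rightarrow q\ge r)\big]$$

is $\Sigma^1_1$ and holds only for $x=r$. □

Thus a finite model can force a landmark to equal any positive computable real, or the real whose binary digits list the truths of arithmetic. There is also a fixed model in which the consistent values of one landmark do not form a Borel set.

## 4. Conclusion

The undecidability results of Yılmaz and Say can be strengthened to $\Sigma^1_1$-completeness, and no QSIM vocabulary gives a harder consistency problem. The maximum is reached with two constraint types in one operating region, with zero as the only finite landmark, and with witnessing behaviors of three states. In that setting, *derivative* and *mult* already impose every relation on additional positive landmarks that the full vocabulary can impose.

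The proofs expose a further cause of spurious predictions. QSIM requires each variable to change its qualitative value only finitely often in bounded time, but places no such requirement on the difference of two variables. An infinite computation can take place in these differences while every variable is monotonic. Theorem 7 shows that replacing products by unknown monotonic functions does not prevent this, because a function constrained in one part of a behavior can be reused in another.

Our models are built for the purpose, and say nothing about how often spurious predictions arise in practice. We have also not determined the exact degree for every vocabulary. The single-region vocabulary consisting of *derivative* and $M^+$ alone is a natural next case.
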